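# How High Is High Enough? The Sharp Threshold for Trust Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust score of Jiang, Kim, Guan and Gupta judges a prediction by a ratio of nearest-neighbor distances. Its guarantee assumes a manifold model, and also assumes that distance ratios already determine the Bayes-optimal label. We establish what the score means with no assumption on the distribution. There is a sharp threshold, equal to $\sqrt2$ in Hilbert space and to $2$ in general metric spaces. Above it, the $k$-nearest-neighbor trust score asymptotically implies agreement with the Bayes-optimal classifier for every distribution, including those on which the $k$-NN classifier is inconsistent. Below it, the score can endorse the wrong label on nearly all test points at all large sample sizes, even with noiseless labels. We identify the threshold of every separable Banach space as a packing constant. We also give a finite-sample certificate that needs no calibration data and whose error bound does not involve the dimension or the number of classes. Finally, we show that this certificate is essentially the only one: up to a logarithmic factor in the error level, it accepts whatever any distribution-free monotone rule based on distances to the test point can accept.

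## 1 Introduction

Anyone who acts on a classifier's output needs to decide which predictions to believe. The classifier's own confidence is often a poor guide, so it is natural to consult the labeled data directly. The trust score [1] divides the distance from the test point to the nearest competing class by its distance to the predicted class. It applies to any classifier and any representation.

This leaves a basic question: how large must the score be before it proves anything? Theorem 4 of [1] says that a large score implies agreement with the Bayes-optimal classifier. It requires each class to be a regular density on a manifold mixed with clutter. It further requires that a class be more probable wherever its high-density region is closer by a fixed factor, which is the population version of the conclusion. Neither assumption is easy to check for a learned representation. Some restriction also looks unavoidable, since nearest-neighbor classification itself can fail in Hilbert space [6, 7].

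In this paper, we show that a restriction on the *size of the score* can replace all restrictions on the distribution. In high dimensions, a single point can be the nearest neighbor of arbitrarily many points of another class. However, it can be closer to them than they are to each other by a factor $t>\sqrt2$ only for a bounded number of them. We obtain three kinds of results.

- **Finite-sample validity (Theorem 1).** Trust a prediction when $k$ training points of the predicted class are less than half as far away as every point of any other class. Then the probability of trusting a wrong prediction is at most $1/k$, for every distribution, metric and sample size. In Hilbert space, a root-mean-square version works with the factor $\sqrt2$.
- **Necessity (Theorem 2).** Consider any monotone rule based on the labeled distances to the test point, such as a neighbor vote or a kernel score. If it has a distribution-free guarantee in high dimensions, then it can trust only where our certificate does, up to a logarithmic factor in the error level.
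- **A sharp threshold for Bayes agreement (Theorems 3–5).** In a separable Banach space, scores above $t$ imply Bayes agreement for all distributions if and only if a packing number $N(t)$ is finite. The original filtered score of [1] has a transition at the same threshold. Euclidean distance has the lowest threshold among all infinite-dimensional norms.

## 2 Related Work

One line of work concerns universal guarantees for nearest neighbors [2, 3], including rules with a reject option [4]. In $\mathbb R^D$, distribution-free consistency rests on Stone's lemma, whose constant is exponential in $D$. In general metric spaces it is tied to differentiation of measures and to the Nagata dimension [5, 6, 7, 8]; see [9] for the current picture. It fails in $\ell_2$. Prototype rules are consistent in every separable metric space [10, 11], but they replace the nearest-neighbor rule and give no guarantee for its distance ratios. Our counterexample adapts the hierarchical construction of Preiss [5, 6] to a prescribed ratio and norm.

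Conformal prediction [12] can calibrate any score, and a nearest-neighbor ratio is one of its standard scores. It obtains a threshold by comparing the test score with the scores of other labeled examples. We also use exchangeability, but our threshold is a universal constant known before any data are seen.

Our covering lemma follows the Vitali argument for maximal functions with dilated balls, where $2$ is known to be the sharp dilation in metric spaces [13, 14]. Our packing number is of the kind studied by Rankin and Kottman [15, 16]. In learning theory, Ashlagi et al. [17] show that balls with a multiplicative margin above $3$ are learnable in every metric space, for distributions that respect the margin. Maurer [18] uses local packing numbers to study the missing mass, with a hub counterexample for radii below $\sqrt2$. The root-mean-square distance used below is the distance to a measure from topological data analysis [19].

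## 3 Algorithm: The Trust Certificate

Let $(\mathcal X,d)$ be a separable metric space with closed balls $B(x,r)$. There are $L\ge2$ labels, a training sample $(X_i,Y_i)_{i\le n}$ and a test example $(X,Y)$, all i.i.d. unless stated otherwise. Points are counted with multiplicity, and the distance to a neighbor that does not exist is $\infty$. A comparison such as $u/v>t$ means $u>tv$.

We first recall two scores from [1]. Let $h$ be a classifier, and let $r_\ell(x)$ be the distance from $x$ to its $k$-th nearest training point of class $\ell$. Let $\widehat H_\ell$ be class $\ell$ after density filtering. The filter keeps the points whose within-class $k$-NN radius is at most a cutoff, chosen as small as possible while discarding at most a fraction $\alpha$ of the class. The $k$-NN score (Remark 1 of [1]) and the filtered score (Algorithm 2 of [1]) are
$$\xi_k(h,x)=\frac{\min_{\ell\ne h(x)}r_\ell(x)}{r_{h(x)}(x)},\qquad \xi^\alpha(h,x)=\frac{\min_{\ell\ne h(x)}d(x,\widehat H_\ell)}{d(x,\widehat H_{h(x)})}.$$

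For a candidate label $c$, call the training points with label $c$ *friends* and the others *foes*. The *profile* $\pi(c,x)$ consists of the sorted distances $a_1\le\dots\le a_{n-m}$ from $x$ to the friends and $b_1\le\dots\le b_m$ from $x$ to the foes.

**Definition 1 (Safe radii and weight).** For $j\ge1$, let
$$s_j=\frac{b_j}{2}\quad\text{in a general metric space},\qquad s_j=\frac1{\sqrt2}\Big(\frac{b_1^2+\dots+b_j^2}{j+1}\Big)^{1/2}\quad\text{in a Hilbert space}.$$
Both sequences are nondecreasing. Let $K_j=|\{i:a_i<s_j\}|$. The *weight* of the profile is
$$w=\sum_{i=1}^{n-m}\frac1{\min\{j:a_i<s_j\}}=\sum_{j\ge1}\frac{K_j}{j(j+1)}.$$

> **Algorithm 1: Trust Certificate**
>
> Parameters: integers $j,k$ (fixed version), or a level $\varepsilon$ (adaptive version).
>
> Input: classifier $h$, training data, test point $x$.
>
> Compute the profile $\pi(h(x),x)$.
>
> Fixed version: **trust** $h(x)$ if $a_k<s_j$.
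>
> Adaptive version: **trust** $h(x)$ if $w\ge(1+\ln n)/\varepsilon$.

The fixed version compares a trust score with $2$ or $\sqrt2$. It uses $j$ foes in the numerator and $k$ friends in the denominator.

**Remark 1.** The classifier may depend on the training sample in any way. The metric is treated as fixed, so a learned representation should be fitted on separate data.

## 4 Theoretical Analysis

We first prove that Algorithm 1 is valid and nearly optimal. We then turn to the scores $\xi_k$ and $\xi^\alpha$ and locate their threshold. All proofs are in the Appendix.

### 4.1 Analysis of Algorithm 1

The following bounds cover all wrong labels at once, and hence all classifiers.

**Theorem 1 (Algorithm 1 guarantees).** *Suppose only that the training examples and the test example are exchangeable. Then for all $j,k\ge1$ and $\varepsilon>0$,*
$$\mathbb P\big(\exists c\ne Y:\ a_k<s_j\big)\le\frac jk,\qquad \mathbb P\Big(\exists c\ne Y:\ w\ge\frac{1+\ln n}{\varepsilon}\Big)\le\varepsilon,$$
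*where $a_k,s_j,w$ are computed from $\pi(c,X)$. Moreover, for every Borel set $A$ and every $r\ge0$,*
$$\mathbb P\big(X\in A,\ \exists c\ne Y:\ a_k<s_j,\ a_k\le r\big)\le\frac jk\,\mathbb P\big(d(X,A)\le r\big).$$

The last bound says that the errors in any region are controlled by the mass of a neighborhood of that region.

**Remark 2.** In a Hilbert space, $s_j\ge b_1\sqrt{j/(2j+2)}$. So for $t>\sqrt2$, trusting whenever $b_1/a_k>t$ gives an error probability of at most $\lceil 2/(t^2-2)\rceil/k$.

### 4.2 Optimality of Algorithm 1

One might hope that a better function of the distances could certify predictions without a large ratio. We show that it cannot.

**Definition 2 (Monotone rules).** A profile $\pi'$ *dominates* $\pi$ if $a'_i\le a_i$ and $b'_j\ge b_j$ for all $i,j$. A *monotone rule* is a Borel set $T$ of profiles with $n$ entries that is closed under domination. It is *$\varepsilon$-valid* on $\mathcal X$ for the label $c$ if $\mathbb P(Y\ne c,\ \pi(c,X)\in T)\le\varepsilon$ for every distribution.

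Monotonicity means that trust is never withdrawn when a friend moves closer, a foe moves away, or a foe becomes a friend. Thresholded neighbor votes, kernel estimates with decreasing kernels, and Algorithm 1 all have this property.

**Theorem 2 (Necessity of the certificate).** *Let $\mathcal X=\mathbb R^D$ with $D\ge n$. Use either the Euclidean norm with the Hilbert safe radii, or the $\ell_1$ norm with the metric safe radii. If $T$ is a monotone $\varepsilon$-valid rule, then every profile in $T$ with at least $n/4$ foes satisfies*
$$1+w\ \ge\ \frac{2^{-16}}{\varepsilon}.$$

The condition on foes only says that the predicted class makes up at most three quarters of the sample. We have not optimized the constant.

Thus for $\varepsilon\le2^{-17}$, the adaptive certificate at level $2^{17}(1+\ln n)\varepsilon$ trusts every such profile that *any* monotone $\varepsilon$-valid rule trusts. This comparison holds for each individual profile. Since $w\le(1+\ln n)\max_jK_j/j$, the profile also passes the fixed version for some $j,k$ with $j/k=O(\varepsilon\log n)$.

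For example, take $n/2$ friends at Euclidean distance $1$ and $n/2$ foes at distance $1.4$. The $n/2$ nearest neighbors vote unanimously, yet $w<1$. Every monotone rule that trusts this profile therefore has worst-case error bounded below by an absolute constant.

**Remark 3.** In the Euclidean case, $D\ge C\gamma^{-2}\log n$ suffices for $0<\gamma<1$, provided that $w$ is computed from the radii $(1+\gamma)s_j$.

### 4.3 Analysis of the Trust Score

**Definition 3 (Packing number).** For $t\ge1$, let $N(t)$ be the supremum of all $M$ for which there are $z,x_1,\dots,x_M\in\mathcal X$ with
$$d(x_i,x_{i'})>t\max\{d(x_i,z),d(x_{i'},z)\}\qquad\text{for all }i\ne i'.$$

The number $N(1)$ plays the role of Stone's constant and is finite in finite-dimensional normed spaces [7]. By the triangle inequality, $N(2)=1$ in every metric space.

Let $\mu$ be the law of $X$ and let $\eta_\ell(x)=\mathbb P(Y=\ell\mid X=x)$. Define the measures $\nu_\ell=\eta_\ell\,\mu$ and $\sigma_{\ell c}=(\eta_\ell-\eta_c)_+\,\mu$. Put
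$$R_\ell(x)=\inf\{r\ge0:\nu_\ell(B(x,r))\ge2k/n\},\qquad F^{[\ell]}=\bigcup_{x\in F}\{y:d(x,y)<R_\ell(x)\},$$
$$\Delta_{n,k}=\sum_{\ell\ne c}\ \inf_{F\text{ Borel}}\big\{\sigma_{\ell c}(\mathcal X\setminus F)+\sigma_{c\ell}(F^{[\ell]})\big\}.$$
Like the effective boundary of [8], $\Delta_{n,k}$ measures the mass near the decision boundary at the $k$-NN scale. Finally, let $G(x)$ be the size of the worst mistake that the threshold $t$ makes in comparing two labels:
$$G(x)=\max_{\ell\ne c}\ \big(\eta_\ell(x)-\eta_c(x)\big)_+\,\mathbf 1\{r_\ell(x)>t\,r_c(x)\}.$$

**Theorem 3 (Bayes agreement for every distribution).** *Suppose that $N(t)<\infty$. For every distribution and all $n,k$,*
$$\mathbb E\,G(X)\le N(t)\Big(\Delta_{n,k}+\frac{13L}{\sqrt k}\Big).$$
*If $k\to\infty$ and $k/n\to0$, the right side tends to $0$. In that case, with probability tending to $1$, all classifiers $h$ satisfy*
$$\xi_k(h,X)>t\ \Rightarrow\ \eta_{h(X)}(X)=\max_\ell\eta_\ell(X),\qquad \xi_k(h,X)<1/t\ \Rightarrow\ \eta_{h(X)}(X)\le\max_{\ell\ne h(X)}\eta_\ell(X).$$

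Where the Bayes label $h^*(X)$ is unique, these conclusions read $h(X)=h^*(X)$ and $h(X)\ne h^*(X)$, as in Theorem 4 of [1]. They concern a random test point because, without assumptions, $h^*$ is defined only almost everywhere.

**Remark 4 (Manifolds with arbitrary noise).** Take two classes and a mixture $(1-\varepsilon)P_0+\varepsilon Q$, where $\varepsilon\le1/2$ and $Q$ is arbitrary. Suppose that $P_0$ has a $\beta$-Hölder regression function $\eta^0$, and gives mass $\gtrsim r^{d_0}$ to small balls of radius $r$ centered on its support. Let $F$ be the part of that support where $\eta^0_\ell>1/2$. Then $R_\ell\lesssim(k/n)^{1/d_0}$ on $F$, so $\Delta_{n,k}\le4\varepsilon+O((k/n)^{\beta/d_0})$. Taking $k\asymp n^{2\beta/(2\beta+d_0)}$ gives
$$\mathbb E\,G(X)\le N(t)\big(4\varepsilon+O(n^{-\beta/(2\beta+d_0)})\big).$$

We next treat the filtered score. Let $\mathcal E_n$ be the event
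$$d(X,\widehat H_Y)>t\min_{c\ne Y}d(X,\widehat H_c).$$
It occurs whenever a wrong prediction has $\xi^\alpha>t$ or a correct prediction has $\xi^\alpha<1/t$. Let $R^*$ be the Bayes error. Define $\varphi(u)=u\ln(e/u)$ on $[0,1]$ and $\varphi(u)=1$ for $u>1$.

**Theorem 4 (The filtered score).** *Suppose that $N(t)<\infty$. For every distribution, every $\alpha\in[0,1)$ and every choice of $k=k_n$,*
$$\limsup_n\mathbb P(\mathcal E_n)\le\big(\sqrt\alpha+2\sqrt\psi\big)^2,\qquad\text{where }\psi=L\,\varphi\big(N(t)R^*/L\big).$$
*If $\alpha=0$, then $\limsup_n\mathbb P(\mathcal E_n)\le(1+N(t))R^*$.*

With noiseless labels the bound is $\alpha$. With $t=2$ and $\alpha=0$ it is the Cover–Hart bound $2R^*$, here in every separable metric space and with no continuity assumption.

### 4.4 Sharpness of the Threshold

When the packing number is infinite, both scores fail on one fixed, noiseless problem.

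**Theorem 5 (Failure below the threshold).** *Let $\mathcal X$ be a separable Banach space, let $t\ge1$ satisfy $N(t)=\infty$, and let $\varepsilon>0$. There is a two-class distribution with $R^*=0$ and a classifier $h$ such that*
$$\liminf_n\mathbb P\big(h(X)\ne Y,\ \xi_k(h,X)>t\big)\ge1-\varepsilon$$
*whenever $k/n\to0$. The same holds for $\xi^\alpha$, for every $\alpha\in[0,1)$, whenever $k\le n^{1-\delta}$ for some fixed $\delta>0$.*

**Corollary 1.** *In a separable Banach space, the implications of Theorem 3 hold for all distributions if and only if $N(t)<\infty$. The threshold $t^*=\inf\{t\ge1:N(t)<\infty\}$ has the following values.*

1. *In infinite-dimensional Hilbert space, $N(t)<\infty$ exactly when $t>\sqrt2$, and then $N(t)\le\lceil2/(t^2-2)\rceil$.*
2. *In $\ell_p$ with $1\le p\le2$, $t^*=2^{1/p}$. In particular, the constant $2$ for general metric spaces cannot be lowered.*
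3. *In every infinite-dimensional Banach space, $\sqrt2\le t^*\le2$.*

**Remark 5.** These results control wrongly granted trust. They do not promise that many predictions are trusted. If $k/n\to0$, the score $\xi_k$ of the true label tends to infinity at almost every test point outside the supports of the other classes. Where the classes overlap in high dimensions, few predictions may pass. By Theorem 2, doing substantially better requires assumptions, a non-monotone rule, or information beyond the profile, such as calibration scores.

**Conclusion:** A nearest-neighbor distance ratio has a distribution-free meaning once it exceeds a packing threshold, which is $\sqrt2$ for Euclidean representations of unrestricted dimension. Among monotone functions of the distances to the test point, such ratios are essentially the only evidence with a distribution-free guarantee. The thresholds are exact. A factor of order $\log n$ in the error level remains between Theorems 1 and 2.

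# Appendix

We use the standard binomial tail bounds. If $Z$ is binomial and $u>0$, then
$$\mathbb EZ\le k-u\ \Rightarrow\ \mathbb P(Z\ge k)\le e^{-u^2/(2k)},\qquad \mathbb EZ\ge k+u\ \Rightarrow\ \mathbb P(Z\le k)\le e^{-u^2/(2(k+u))}.\tag{1}$$
We also use the following inequality in Hilbert space, which is an equality when $z$ is the centroid of the $x_i$:
$$\sum_{i,i'=1}^M\|x_i-x_{i'}\|^2\le2M\sum_{i=1}^M\|x_i-z\|^2.\tag{2}$$

## A Supporting Results for Theorem 1

The following is a dimension-free substitute for Stone's lemma.

**Lemma 1.** *Let $z,x_1,\dots,x_M\in\mathcal X$. Let $s_j(x_i)$ be the safe radius at $x_i$ when its foes are the points $x_{i'}$ with $i'\ne i$. Then at most $j$ indices $i$ satisfy $d(x_i,z)<s_j(x_i)$.*

*Proof.* Suppose that a set $I$ of $j+1$ indices does.

In the metric case, take $i\in I$ with $d(x_i,z)$ largest. The other $j$ points of $I$ are within distance $2d(x_i,z)<b_j(x_i)$ of $x_i$. This contradicts the definition of $b_j(x_i)$.

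In the Hilbert case, each $i\in I$ satisfies
$$\sum_{i'\in I}\|x_i-x_{i'}\|^2\ge2(j+1)s_j(x_i)^2>2(j+1)\|x_i-z\|^2.$$
Summing over $i\in I$ contradicts (2). ∎

## B Proof of Theorem 1

Index the test example by $n+1$. For indices $i,l$ with $Y_i\ne Y_l$, let $J(i,l)$ be the least $j$ with $d(X_i,X_l)<s_j$. Here $s_j$ is computed at $X_i$, for the candidate label $Y_l$, from the $n$ examples other than $i$. Applying Lemma 1 to $z=X_l$ and all points whose label is not $Y_l$ gives
$$|\{i:Y_i\ne Y_l,\ J(i,l)\le j\}|\le j\qquad\text{for all }l,j.\tag{3}$$

Call $i$ *bad* if the event in the last bound of the theorem occurs with $i$ as the test example. Each bad $i$ has at least $k$ indices $l$ with $Y_l\ne Y_i$, $J(i,l)\le j$ and $d(X_l,A)\le r$. Counting these pairs with (3),
$$k\,|\{i\text{ bad}\}|\le j\,|\{l:d(X_l,A)\le r\}|.$$
Taking expectations and using exchangeability proves the last bound. The same argument with $A=\mathcal X$ and $r=\infty$ proves the first.

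For fixed $l$, (3) says that the $q$-th smallest of the numbers $J(i,l)$ is at least $q$. There are at most $n$ of them, so $\sum_i1/J(i,l)\le1+\ln n$. Summing over $l$ and using exchangeability gives
$$\mathbb E\sum_{c\ne Y}w(\pi(c,X))\le1+\ln n.$$
Markov's inequality gives the second bound. ∎

## C Proof of Theorem 2

Fix $\pi\in T$ with $m\ge n/4$ foes and weight $w$. We build a distribution under which a test point whose label is not $c$ has a profile dominating $\pi$ with probability at least $1/2$.

**The tree.** Let $I$ be the largest nonnegative integer with $2^I\le n/(1024(1+w))$, and let $I=0$ if there is none. In both cases,
$$\frac{n}{2048(1+w)}<2^I\le m.\tag{4}$$
Put $\beta_0=0$ and $\beta_i=b_{2^i}$ for $1\le i\le I$. Take a complete binary tree with leaves at height $0$ and root at height $I$.

Let $p\in\{1,2\}$ be the exponent of the norm. Give each edge its own coordinate of $\mathbb R^D$; there are at most $n$ edges. An edge between heights $i$ and $i+1$ is assigned that coordinate vector multiplied by $((\beta_{i+1}^p-\beta_i^p)/2)^{1/p}$. Place each node at the sum of the vectors on its path from the root. Two leaves whose lowest common ancestor has height $i$ are then at distance $\beta_i$.

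Each node has a *hub*. For $p=1$ it is the node itself. For $p=2$ it is the centroid of the leaves below the node. By symmetry, a hub of height $i$ is at a common distance $\rho_i$ from those leaves, and $\rho_0=0$. We claim that
$$\rho_i\le s_{2^{i+1}}.\tag{5}$$
For $p=1$ this holds because $\rho_i=\beta_i/2$. For $p=2$, the equality case of (2) gives
$$\rho_i^2=2^{-i-2}\sum_{l=1}^i2^l\beta_l^2\le2^{-i-2}\sum_{j=1}^{2^{i+1}-1}b_j^2=s_{2^{i+1}-1}^2.$$

**The distribution.** Let $\kappa_i=|\{l:a_l<\rho_{i+1}\}|$ for $i<I$, and let $\kappa_I=n-m$. By (5), $\kappa_i\le K_{2^{i+2}}$ for $i<I$. Grouping the series for $w$ into dyadic blocks gives $w\ge\sum_{i\ge0}2^{-i-1}K_{2^i}$. Hence
$$\sum_{i<I}2^{-i}\kappa_i\le8w.$$

Put mass $1/(16n)$ on each leaf, with a label other than $c$. Put mass $8\kappa_i/n$ on each hub of height $i<I$, with label $c$. If $I\ge1$, the total so far is at most $2^I(1/16+64w)/n\le1/16$. If $I=0$, it is $1/(16n)\le1/16$. Put the remaining mass on the root hub, with label $c$.

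**A likely event.** Fix a leaf $x$, and let $v_0=x,v_1,\dots,v_I$ be its ancestors. Consider three conditions on the training sample.

(a) For each $0\le i\le I$, fewer than $2^i$ foes lie below $v_i$. This count is binomial with mean $2^i/16$. By Chebyshev's inequality, (a) fails with probability at most $\sum_{i\ge0}(16/225)2^{-i}<0.15$.

(b) For each $i<I$ such that $\kappa_i$ is positive and exceeds $\kappa_0,\dots,\kappa_{i-1}$, at least $\kappa_i$ friends lie at the hub of $v_i$. These values $\kappa_i$ are distinct positive integers. By (1), (b) fails with probability at most $\sum_{\kappa\ge1}e^{-3\kappa}<0.06$.

(c) At least $n-m$ friends lie at the root hub. The expected number of other sample points is at most $n/16$, and $m\ge n/4$. By Markov's inequality, (c) fails with probability at most $1/4$.

All three therefore hold with probability at least $1/2$.

**Domination.** Assume (a)–(c), and let $\pi'=\pi(c,x)$.

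Consider the foes. If $j\ge2^I$, then $b'_j=\infty$ by (a). Otherwise $2^i\le j<2^{i+1}$ for some $i<I$. Fewer than $j$ foes lie below $v_i$, and all other foes are at distance at least $\beta_{i+1}\ge b_j$. Thus $b_j'\ge b_j$.

Consider the friends. Given $l\le n-m$, let $i$ be the least index with $l\le\kappa_i$. Then $a_l\ge\rho_i$, because either $i=0$ or $l>\kappa_{i-1}$. By (b) or (c), at least $l$ friends lie at the hub of $v_i$. Thus $a'_l\le\rho_i\le a_l$.

So $\pi'$ dominates $\pi$ and belongs to $T$. Summing over the leaves and using (4),
$$\varepsilon\ge\frac12\cdot\frac{2^I}{16n}\ge\frac{2^{-16}}{1+w}.\qquad∎$$

For Remark 3, note that the construction uses $O(n)$ points. The Johnson–Lindenstrauss lemma embeds them in dimension $O(\gamma^{-2}\log n)$ with every distance multiplied by a factor in $[1,1+\gamma]$. The proof then applies with $(1+\gamma)\rho_i$ and $(1+\gamma)s_j$ in place of $\rho_i$ and $s_j$.

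## D Supporting Results for Theorem 3

**Lemma 2 (Covering).** *Suppose that $N(t)<\infty$. Let $\lambda,\nu$ be finite Borel measures and let $E,V$ be Borel sets. Suppose that each $x\in E$ has a finite radius $\rho_x\ge0$ with*
$$B(x,\rho_x)\subseteq V,\qquad \nu(B(x,\rho_x))>0,\qquad \lambda(B(x,t\rho_x))\le\nu(B(x,\rho_x)).$$
*Then $\lambda(E)\le N(t)\,\nu(V)$.*

*Proof.* Fix $\varepsilon>0$. For $\theta>0$, let $E_\theta$ be the set of $x\in E$ with
$$\rho_x\le1/\theta,\qquad \nu(B(x,\rho_x))\ge\theta,\qquad \lambda\big(B(x,(1+\theta)t\rho_x)\big)\le(1+\varepsilon)\,\nu(B(x,\rho_x)).$$
The balls are closed, so $E_\theta$ increases to $E$ as $\theta\downarrow0$.

Choose $x_1,x_2,\ldots\in E_\theta$ successively. At step $i$, pick a remaining point for which $(1+\theta)\rho_{x_i}$ is at least the supremum of the remaining radii. Then remove the ball $B(x_i,(1+\theta)t\rho_{x_i})$. For $i<i'$ we have
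$$d(x_i,x_{i'})>(1+\theta)t\rho_{x_i}\ge t\max\{\rho_{x_i},\rho_{x_{i'}}\}.$$
Hence no point lies in more than $N(t)$ of the balls $B(x_i,\rho_{x_i})$. Each of these balls has $\nu$-mass at least $\theta$, so the process stops, and the removed balls cover $E_\theta$. The $\lambda$-outer measure of $E_\theta$ is therefore at most
$$(1+\varepsilon)\sum_i\nu(B(x_i,\rho_{x_i}))\le(1+\varepsilon)N(t)\,\nu(V).$$
This outer measure is continuous along increasing sequences of sets. Let $\theta\downarrow0$ and then $\varepsilon\downarrow0$. ∎

## E Proof of Theorem 3

Write $N=N(t)$ and $p_\ell=\mathbb P(Y=\ell)$. Fix labels $\ell\ne c$ and a Borel set $F$, and let $q(x)=\mathbb P(r_\ell(x)>t\,r_c(x))$.

**From the sample to the population.** For $0<u\le k/2$, let
$$\rho_x=\inf\{r\ge0:n\nu_c(B(x,r))\ge k-u\}.$$
The open ball of radius $\rho_x$ about $x$ has $\nu_c$-mass at most $(k-u)/n$. By (1), $\mathbb P(r_c(x)<\rho_x)\le e^{-u^2/(2k)}$, also when $\rho_x=\infty$. If $\rho_x<\infty$ and $n\nu_\ell(B(x,t\rho_x))\ge k+u$, then (1) also gives $\mathbb P(r_\ell(x)>t\rho_x)\le e^{-u^2/(3k)}$.

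Consequently, every $x$ with $q(x)>2e^{-u^2/(3k)}$ has $\rho_x<\infty$ and
$$n\nu_\ell(B')<k+u\le(1+4u/k)\,n\nu_c(B),\qquad\text{where }B=B(x,\rho_x),\ B'=B(x,t\rho_x).\tag{6}$$
The first inequality gives $t\rho_x<R_\ell(x)$. So $B\subseteq F^{[\ell]}$ if $x\in F$.

**Covering.** Let $\omega=\min(\eta_\ell,\eta_c)\mu$, so that $\nu_\ell=\omega+\sigma_{\ell c}$ and $\nu_c=\omega+\sigma_{c\ell}$. Since $\omega(B')\ge\omega(B)$, (6) implies
$$\sigma_{\ell c}(B')\le\sigma_{c\ell}(B)+(4u/k)\,\nu_c(B).$$
Lemma 2 with $\lambda=\sigma_{\ell c}$ and $\nu=\sigma_{c\ell}+(4u/k)\nu_c$ now gives
$$\sigma_{\ell c}\big(F\cap\{q>2e^{-u^2/(3k)}\}\big)\le N\sigma_{c\ell}(F^{[\ell]})+4Np_c\,u/k.$$

For $s\in[2e^{-k/12},1]$, apply this with $u=\sqrt{3k\ln(2/s)}\le k/2$. For smaller $s$, use $\sigma_{\ell c}(\mathcal X)\le p_\ell$. Integrating $\sigma_{\ell c}(F\cap\{q>s\})$ over $s\in[0,1]$, we obtain
$$\int q\,d\sigma_{\ell c}\le\sigma_{\ell c}(\mathcal X\setminus F)+N\sigma_{c\ell}(F^{[\ell]})+2e^{-k/12}p_\ell+\frac{4\sqrt3\,Np_c}{\sqrt k}\int_0^1\sqrt{\ln(2/s)}\,ds.$$
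We have $2e^{-k/12}\le3/\sqrt k$, and the last integral is at most $\sqrt{1+\ln2}$. The last two terms are thus at most $(3p_\ell+10Np_c)/\sqrt k$. Since $\mathbb E\,G(X)\le\sum_{\ell\ne c}\int q\,d\sigma_{\ell c}$, the finite-sample bound follows.

**The limit.** Fix $\delta>0$. By regularity, there is a closed set $F_0\subseteq\{\eta_\ell>\eta_c\}$ with $\sigma_{\ell c}(\mathcal X\setminus F_0)<\delta$. Since $F_0$ is closed and $\sigma_{c\ell}(F_0)=0$, its $r$-neighborhood has $\sigma_{c\ell}$-mass below $\delta$ for some $r>0$.

Take $F=F_0\cap\{R_\ell\le r\}$, so that $\sigma_{c\ell}(F^{[\ell]})<\delta$. As $k/n\to0$, $R_\ell\to0$ on the support of $\nu_\ell$. By separability, this support carries all of $\sigma_{\ell c}$. So eventually $\sigma_{\ell c}(\mathcal X\setminus F)<2\delta$. This proves $\Delta_{n,k}\to0$.

Finally, for every $\delta>0$,
$$\mathbb P(G(X)>0)\le\frac{\mathbb E\,G(X)}\delta+\mathbb P\big(0<|\eta_\ell(X)-\eta_c(X)|<\delta\text{ for some }\ell,c\big).$$
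Letting $n\to\infty$ and then $\delta\downarrow0$ shows that $\mathbb P(G(X)>0)\to0$. When $G(X)=0$, the inequality $r_\ell(X)>t\,r_c(X)$ implies $\eta_c(X)\ge\eta_\ell(X)$ for every pair of labels. This gives both implications. ∎

## F Proof of Theorem 4

We use only the fact that the filter discards at most a fraction $\alpha$ of each class. Write $N=N(t)$ and fix $\delta>0$.

**A locally constant classifier.** Let $h^*$ be a Bayes classifier. Choose closed sets $F_\ell\subseteq\{h^*=\ell\}$ of total $\mu$-mass greater than $1-\delta$. Let $g(x)$ be the first label $\ell$ minimizing $d(x,F_\ell)$. Its error $R_g$ is at most $R^*+\delta$.

If $x\in F_\ell$ and $d(x,F_c)>2r$ for all $c\ne\ell$, then $g$ is constant on $B(x,r)$. As $r\downarrow0$, such points exhaust $\bigcup_\ell F_\ell$. By separability, we can therefore fix $r>0$, an integer $Q\ge1$ and a Borel set $A$ such that:

- $\mu(A)\ge1-\delta$;
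- $g$ is constant on $B(x,r)$ for each $x\in A$;
- $A$ is covered by $Q$ balls of radius $r/2$.

Let $A_\ell=A\cap\{g=\ell\}$. Let $Z_\ell$ be the training points that $g$ misclassifies as $\ell$, and put $\rho_\ell(x)=\min\{r,d(x,Z_\ell)\}$. For $x\in A_\ell$, every training point with label other than $\ell$ is at distance at least $\rho_\ell(x)$. Hence
$$\mathbb P(\mathcal E_n)\le\delta+R_g+\sum_\ell\mathbb P(Y=\ell,\ X\in U_\ell),\qquad U_\ell=\{x\in A_\ell:d(x,\widehat H_\ell)>t\rho_\ell(x)\}.\tag{7}$$

Call a family of points in $A_\ell$ *separated* if all its pairs satisfy $d(x,x')>t\max\{\rho_\ell(x),\rho_\ell(x')\}$. At most $Q$ members of such a family have $\rho_\ell=r$. Among the other members, at most $N$ share a nearest point of $Z_\ell$. So a separated family has at most $M_\ell=N|Z_\ell|+Q$ members.

**No filter.** Consider all $n+1$ examples, and define $Z_\ell$ from them. Removing an example of class $\ell$ does not change $Z_\ell$. The class-$\ell$ points $x\in A_\ell$ that have no other class-$\ell$ point within distance $t\rho_\ell(x)$ form a separated family. By exchangeability, the sum in (7) is at most $NR_g+LQ/(n+1)$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves the claim for $\alpha=0$.

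**General filter.** We use sample compression [20]. Fix $\ell$ with $p_\ell>0$. Condition on all training labels and on the training points outside class $\ell$. This fixes $\rho_\ell$ and $M_\ell$, and the $n_\ell$ points of class $\ell$ are i.i.d. with law $\lambda=\nu_\ell/p_\ell$. For a set $I$ of their indices, let
$$U_I=\{x\in A_\ell:d(x,X_i)>t\rho_\ell(x)\text{ for all }i\in I\},$$
and let $C_I$ be the number of class-$\ell$ training points in $U_I$.

Scan $\widehat H_\ell\cap A_\ell$ in increasing order of $\rho_\ell$. Keep a point $x$ unless a previously kept point is within distance $t\rho_\ell(x)$. The kept family is separated, so its index set $\widehat I$ has $|\widehat I|\le M_\ell$. The set $U_{\widehat I}$ contains $U_\ell$ and contains no point of $\widehat H_\ell$. Thus $C_{\widehat I}\le\alpha n_\ell$.

For a fixed $I$, given the points indexed by $I$, the count $C_I$ is binomial with parameters $n_\ell-|I|$ and $\lambda(U_I)$. For $\theta>0$, define
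$$V_I=\frac{\theta}{1+\theta}(n_\ell-|I|)\lambda(U_I)-\theta C_I.$$
Since $1-e^{-\theta}\ge\theta/(1+\theta)$, we have $\mathbb Ee^{V_I}\le1$. There are at most $\exp(n\varphi(M_\ell/n))$ sets $I$ with $|I|\le M_\ell$. By Jensen's inequality, the maximum of $V_I$ over these sets has expectation at most $n\varphi(M_\ell/n)$. Also $|\widehat I|\le\min\{M_\ell,n\}\le n\varphi(M_\ell/n)$. Therefore, conditionally,
$$\mathbb E\big[n_\ell\,\lambda(U_\ell)\big]\le(1+\theta)\alpha n_\ell+(2+1/\theta)\,n\,\varphi(M_\ell/n).$$

Now remove the conditioning and sum over $\ell$. We have $\mathbb E|n_\ell/n-p_\ell|\le n^{-1/2}$ and $\sum_\ell\mathbb E|Z_\ell|=nR_g$, and $\varphi$ is concave. So the sum in (7) is at most
$$(1+\theta)\alpha+(2+1/\theta)\,L\,\varphi\Big(\frac{NR_g}{L}+\frac Qn\Big)+\frac L{\sqrt n}.$$
Let $n\to\infty$ and then $\delta\downarrow0$, and take the infimum over $\theta$. Since $R^*\le\psi$,
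$$\limsup_n\mathbb P(\mathcal E_n)\le R^*+\alpha+2\sqrt{\alpha\psi}+2\psi\le\big(\sqrt\alpha+2\sqrt\psi\big)^2.\qquad∎$$

## G Supporting Results for Theorem 5

An *end* of a rooted tree is an infinite path from the root.

**Lemma 3.** *Let $\mathcal X$ be a Banach space with $N(t)=\infty$. Consider the rooted tree in which each node of depth $i-1$ has $m_i\ge2$ children. Its nodes and ends can be placed in the unit ball, continuously on the ends, so that the following holds. If an end $x$ passes through a node $v$ with parent $z$, and an end $x'$ does not pass through $v$, then*
$$\|x-x'\|>t\|x-z\|.\tag{8}$$

*Proof.* For each $i$, choose vectors $u_{i,1},\dots,u_{i,m_i}$ with
$$g_i:=\min_{a\ne b}\big(\|u_{i,a}-u_{i,b}\|-t\max\{\|u_{i,a}\|,\|u_{i,b}\|\}\big)>0.$$
Rescale these families successively so that the tails $\tau_i=\sum_{l>i}\max_a\|u_{l,a}\|$ satisfy $\tau_0\le1$ and $(t+2)\tau_i<g_i$. Place each node or end $(a_1,a_2,\dots)$ at $\sum_iu_{i,a_i}$.

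Let $l$ be the first depth at which $x$ and $x'$ differ. It is at most the depth of $v$. Then
$$\|x-x'\|\ge t\|u_{l,a_l}\|+g_l-2\tau_l>t\big(\|u_{l,a_l}\|+\tau_l\big)\ge t\|x-z\|.\qquad∎$$

## H Proof of Theorem 5 and Corollary 1

*Proof of Theorem 5.* We use several trees with interleaved scales, so that at each sample size all but one of them defeat the score.

Fix $\theta\in(0,1)$ and an integer $S$ with $(1-\theta)^2(1-1/S)\ge1-\varepsilon$. Let $M_q=2^{q!}$. For $s=1,\dots,S$, take a tree whose levels below the root have $M_s,M_{s+S},M_{s+2S},\dots$ nodes. Say that the level with $M_q$ nodes has *rank* $q$. Embed each tree by Lemma 3, and translate the trees far apart. Then (8) also holds when $x'$ belongs to a different tree.

Give label $0$ total mass $(1-\theta)/S$ on each tree, spread uniformly over its ends. Give label $1$ mass $\theta2^{-q}/M_q$ on each node of rank $q\ge1$. By (8), distinct ends are distinct points, so class $0$ has no atoms. Class $1$ is carried by a countable set. Hence $R^*=0$. Let $h\equiv1$.

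Put $j=k$ for the score $\xi_k$, and $j=1$ for the score $\xi^\alpha$. Let $q$ be the least integer with $M_q\ge n/(\theta j)$. Then $q\to\infty$ with $n$. Each tree has exactly one level with rank in $\{q,\dots,q+S-1\}$. Set aside the tree for which this rank is $q+S-1$.

Let $x$ be an end of any other tree. Let $v$ be its node at that level, and let $z$ be the parent of $v$. The class-$0$ mass below $v$ is at most $1/M_q\le\theta j/n$. By Markov's inequality, fewer than $j$ class-$0$ training points lie below $v$ with probability at least $1-\theta$.

For large $n$, the rank of $z$ is between $1$ and $q-2$. Its mass is therefore at least
$$\frac{\theta}{M_{q-2}^2}=\theta M_{q-1}^{-2/(q-1)}\ge\theta\Big(\frac{\theta j}{n}\Big)^{2/(q-1)}.$$
After multiplication by $n/k$, this tends to infinity in both cases: when $j=k$ and $k/n\to0$, and when $j=1$ and $k\le n^{1-\delta}$. So at least $k$ training points lie at $z$ with probability tending to $1$, uniformly in $x$.

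Suppose that both events occur. For $\xi_k$, (8) gives
$$r_0(x)>t\|x-z\|\ge t\,r_1(x).$$
For $\xi^\alpha$, the point $z$ has $k$-NN radius $0$ and survives the filter, while no class-$0$ training point lies below $v$. So (8) gives
$$d(x,\widehat H_0)>t\|x-z\|\ge t\,d(x,\widehat H_1).$$
In both cases the wrong label $h(x)=1$ has score above $t$. The lower limit of the probability is thus at least $(1-\theta)^2(1-1/S)\ge1-\varepsilon$. ∎

*Proof of Corollary 1.* The equivalence follows from Theorems 3 and 5. It remains to compute the thresholds.

For part 1, take a configuration as in Definition 3 with $M\ge2$. The left side of (2) exceeds $t^2(M-1)\sum_i\|x_i-z\|^2$. Hence $(M-1)(t^2-2)<2$, which gives the stated bound when $t>\sqrt2$. Conversely, the $M$ vertices of a regular simplex with circumradius $1$ are at mutual distance $\sqrt{2M/(M-1)}>\sqrt2$. So $N(\sqrt2)=\infty$.

For part 2, the origin and the coordinate vectors show that $N(t)=\infty$ for $t<2^{1/p}$. By Schoenberg's theorem, $\ell_p$ with the metric $\|x-y\|_p^{p/2}$ embeds isometrically in Hilbert space for $1\le p\le2$. Part 1 then gives $N(t)<\infty$ whenever $t^{p/2}>\sqrt2$.

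For part 3, Dvoretzky's theorem says that every infinite-dimensional Banach space contains Euclidean spaces of every finite dimension with distortion arbitrarily close to $1$. Part 1 therefore gives $N(t)=\infty$ for $t<\sqrt2$. The upper bound holds because $N(2)=1$. ∎
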